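# Deciding Saturation of Symbolic Execution for Horn Clauses with Commuting Affine Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symbolic execution proves a set of constrained Horn clauses (CHCs) satisfiable by reaching a state in which every new resolvent is subsumed. We show that it is decidable whether this happens, for a class of CHCs whose satisfiability is undecidable. In this class, recursion is confined to self-loops, and the loops of each predicate have commuting affine updates and a common monotone guard. All other clauses may be non-linear and may carry arbitrary constraints, either of linear integer arithmetic or of polynomial real arithmetic. Dimension and eigenvalues are unrestricted. The result covers forward execution, backward execution of linear clauses, and backward execution of non-linear clauses when subsumption does not merge body atoms. If atoms may be merged, the problem is undecidable. In particular, one can decide whether a Presburger or semialgebraic property of an unguarded affine loop is $k$-inductive for some $k$, and whether the maximal invariant set of a linear system with semialgebraic constraints is finitely determined.

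**Keywords:** Constrained Horn clauses, Symbolic execution, $k$-induction, Boundedness, Linear dynamical systems

## 1 Introduction

Weiser, Esen and Rümmer [1] describe symbolic execution of CHCs by two resolution procedures. Forward execution (FE) derives facts, and backward execution (BE) derives goals. Both find every refutation. On satisfiable input they succeed only if they *saturate*, which means that all further resolvents are subsumed. For a deterministic loop, BE saturates exactly when the step of $k$-induction [2] holds for some $k$. When a run has not yet saturated, it is natural to ask whether it ever will.

Even for simple programs, the corresponding safety questions are out of reach. For one affine loop, safety contains the Positivity Problem for linear recurrences, a long-standing open problem [3]. For several commuting affine loops it is undecidable [4]. We show that saturation is nevertheless decidable for such programs, over both the reals and the integers.

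The first idea is that saturation forces error states to recur *often*. Whether an orbit returns to a set at all is a hard number-theoretic question. Whether it returns with positive frequency can be expressed in real arithmetic. Once limits of orbits are included, the second question is the only one that has to be asked.

The second idea deals with several loops. A return in the direction of one loop may require an unknown number of iterations of the others. We bound this number by a descending induction over sets of loops. This gives finite witnesses for divergence.

The third idea is that, over the integers, these witnesses only have to be enumerated. Integer solutions of polynomial equations therefore cause no difficulty.

Our contributions are the following.

1. We decide saturation for *flat commutative* systems of CHCs, defined in Section 2.3 (Theorem 2). For BE on non-linear clauses, subsumption is required to be injective on body atoms.
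2. We decide whether the closure of a semialgebraic or Presburger set under images, or under preimages, of commuting affine maps is reached in finitely many steps (Theorem 3, proved in Sections 3–6).
3. We decide $k$-inductiveness for unguarded affine loops, and finite determination of maximal invariant sets (Section 7).
4. We show that the problem for BE becomes undecidable with non-injective subsumption, with non-commuting updates, or with individual guards (Section 8).

### 1.1 Motivating Example

The following loop over the reals rotates the plane by about $53.13^\circ$, an irrational multiple of $\pi$.

```
x, y := 0, 0;
while (*) x, y := (3x - 4y)/5, (4x + 3y)/5;
assert(x <= c);
```

Its CHC encoding is
$$P(0,0)\leftarrow\top,\qquad P\big(\tfrac{3x-4y}{5},\tfrac{4x+3y}{5}\big)\leftarrow P(x,y),\qquad \bot\leftarrow P(x,y)\wedge x>c .$$

For $c=0$, the goal and its first four resolvents cover everything except the origin. The fifth resolvent is subsumed, and BE returns SAT.

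For $c=1$, BE diverges, because finitely many half-planes do not cover the exterior of a disc. No individual error state explains this: the orbit of every point with $x>1$ returns to the region $x>1$ with positive frequency. The cause is the limit of the points $(1+\varepsilon,0)$ as $\varepsilon\to0$. For each fixed $n\neq0$, the $n$-th iterate lies outside the error region once $\varepsilon$ is small. The limiting orbit therefore visits the error region exactly once. Our procedure represents such limits by real matrices and searches for one whose visits are too sparse.

## 2 Preliminaries

### 2.1 Theories and Clauses

We consider two background theories, with domain $\mathbb K$:

- *real arithmetic*, the theory of $(\mathbb R,+,\cdot,<)$, which includes linear real arithmetic (LRA);
- *linear integer arithmetic* (LIA), the theory of $(\mathbb Z,+,<)$.

Both are decidable and have effective quantifier elimination, with congruences in the case of LIA. A set is *definable* if it is given by a formula without parameters. Such sets are called semialgebraic and Presburger sets, respectively.

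A CHC has the form $H\leftarrow P_1(\bar t_1)\wedge\dots\wedge P_s(\bar t_s)\wedge\varphi$, with a constraint $\varphi$. It is a *goal* if $H=\bot$. Otherwise it is a *fact* if $s=0$ and a *rule* if $s>0$. It is *linear* if $s\le1$. A *ground instance* replaces the variables by values that satisfy $\varphi$.

### 2.2 Forward and Backward Execution

We recall the procedures of [1]. FE adds the facts obtained by resolving all body atoms of a rule with known facts. BE adds *hyper-SLD resolvents*, obtained by resolving some body atoms of a known goal with rules. Subsumed resolvents are not added. The answer is SAT if no resolvent remains to be added and no known goal is violated by the known facts. A run is *fair* if every resolvent is eventually subsumed.

The *disjunctive subsumption* of [1, Section 7] coincides with entailment, both on facts and on goals. Thus a goal is subsumed if the body of each of its ground instances contains, as a set, the body of a ground instance of a known goal. We define *injective subsumption* in the same way, with multiset inclusion in place of set inclusion. It is also decidable, and the two notions agree on linear goals.

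Let $R_0$ be the set of ground atoms given by the facts. Let $R_{k+1}$ extend $R_k$ by the heads of all ground rule instances whose bodies lie in $R_k$.

A *step* transforms a finite multiset of ground atoms by removing the body of a ground rule instance and adding its head. Let $U_0$ consist of the multisets that contain the body of a ground goal instance. Let $U_k$ consist of those from which at most $k$ steps lead into $U_0$.

We write $R_\infty$ and $U_\infty$ for the unions of these sequences. We say that FE *saturates* if $(R_k)$ is eventually constant, and that BE *saturates* if $(U_k)$ is.

**Lemma 1.** *Run FE with disjunctive subsumption, or BE with injective subsumption, under any fair strategy. The procedure returns SAT if and only if it saturates and the clauses are satisfiable.*

*Proof.* For a set $\mathcal G$ of goals, let $[\mathcal G]$ be the set of multisets that contain the body of a ground instance of a goal in $\mathcal G$. Suppose a step leads into $[\mathcal G]$. Then its source lies in $[\mathcal G]$ or contains an instance of a resolvent of $\mathcal G$, depending on whether the new head is used. By fairness, each $U_k$ is therefore eventually contained in the current $[\mathcal G]$.

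Conversely, the current $[\mathcal G]$ always lies in some $U_k$, and so do its resolvents. Hence all resolvents become subsumed exactly when $(U_k)$ is eventually constant, and then $[\mathcal G]=U_\infty$. The clauses are unsatisfiable exactly when some member of $U_\infty$ consists of atoms from $R_0$, which is the final test. The argument for FE is the same, with $R_k$ in place of $U_k$. ∎

### 2.3 Flat Commutative Systems

Over $\mathbb Z$, an *update* is an affine map $\mathbb Z^d\to\mathbb Z^d$ with integer coefficients. Over $\mathbb R$, it is a polynomial map $\mathbb R^d\to\mathbb R^d$ with rational coefficients whose iterates have bounded degree. This includes all rational affine maps. Updates need not be invertible.

A set is *monotone* for a family of updates if it is given as $J\setminus J'$, where every update maps each of the definable sets $J$ and $J'$ into itself. Examples are the whole space, and the guard $i<n$ of a loop that increments $i$ and leaves $n$ unchanged. Guards of this kind are familiar from loop acceleration [5].

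**Definition 1.** A finite set of CHCs is *flat commutative* if its predicates can be linearly ordered so that every rule is of one of two kinds:

- an *ascending rule*, whose head predicate is greater than all its body predicates;
- a *loop* $P(f(\bar x))\leftarrow P(\bar x)\wedge\gamma_P(\bar x)$, where $f$ is an update.

For each $P$, the updates of its loops must commute, and their common guard $\gamma_P$ must be monotone for them.

Facts, goals and ascending rules may have arbitrary constraints. Goals and ascending rules may have any number of body atoms.

**Theorem 2.** *For flat commutative systems over real arithmetic or LIA, it is decidable whether FE saturates and whether BE saturates. It is therefore decidable whether fair runs return SAT, for FE with disjunctive subsumption and for BE with injective subsumption. For linear systems this includes BE with disjunctive subsumption.*

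## 3 Saturation as Boundedness

For commuting updates $f_1,\dots,f_m$ and $n\in\mathbb N^m$, write $f^n=f_1^{n_1}\circ\dots\circ f_m^{n_m}$. Given $B\subseteq\mathbb K^d$, let $B_n$ be the image of $B$ under $f^n$ in the *forward* direction, and its preimage in the *backward* direction. The *closure* of $B$ is $\bigcup_nB_n$. We call $B$ *bounded* if, for some $k$,
$$\bigcup_{n\in\mathbb N^m}B_n=\bigcup_{n\in[0,k]^m}B_n ,$$
where $[0,k]=\{0,\dots,k\}$. As in Datalog, this term refers to the number of iterations. The closure of a bounded definable set can be computed by increasing $k$ until the union stops growing.

**Theorem 3.** *Given commuting updates and a definable set $B$, over real arithmetic or LIA, it is decidable in either direction whether $B$ is bounded.*

### 3.1 From Clauses to Commuting Maps

*Proof of Theorem 2 from Theorem 3.* We first deal with guards. Let $X=J\setminus J'$ be monotone and let $B\subseteq X$. A sequence of updates that starts and ends in $X$ stays in $X$, so the closure of $B$ within $X$ is $\bigcup_n(X\cap B_n)$.

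In the forward direction, $X\cap B_n=B_n\setminus J'$, and $J'$ is closed under images. This closure is therefore reached in finitely many steps exactly when $B\cup J'$ is bounded. In the backward direction, $X\cap B_n=B_n\cap J$, and the same holds with $B\cup(\mathbb K^d\setminus J)$. Thus boundedness within $X$ is decidable.

Split the ground atoms of each predicate $P$ into two *locations*: first those that satisfy $\gamma_P$, and then the others. If $P$ has no loops, take $\gamma_P=\top$. A ground rule instance is either an *inner* loop instance, which stays in one location, or its head lies in a higher location than all its body atoms. In the second case we say that it *ascends*.

For FE, treat the locations in increasing order. Suppose that $R_k$ stabilizes on all lower locations, and that its limit there has been computed. Let $B$ consist of the atoms of the current location that are in $R_0$ or are heads of ascending instances with body in $R_\infty$. This set is definable and lies in some $R_h$. On the current location, $R_\infty$ is the forward closure of $B$ under inner steps, and every atom of $R_k$ is obtained from $B$ by at most $k$ such steps. So $R_k$ stabilizes there exactly when $B$ is bounded within the location.

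For BE, let $r$ be the number of locations, $g$ the largest size of a goal body, and $b\ge1$ a bound on the size of rule bodies. Discarding the atoms and steps that do not contribute to the goal shows that each member of $U_k$ contains a member of $U_k$ of size at most $gb^r$. Each $U_k$ is upward closed. It therefore suffices to consider the finitely many *shapes* $\sigma$, that is, sequences of at most $gb^r$ locations. Write $U_k[\sigma]$ for the set of tuples of shape $\sigma$ whose multiset is in $U_k$.

Number the locations $1,\dots,r$ from the highest down, and let the weight of a shape be the sum of its numbers. An ascending step decreases the weight and does not increase the length. Treat the shapes by increasing weight, supposing that the earlier ones have stabilized.

Let $B$ consist of $U_0[\sigma]$ and of the tuples from which one ascending step leads into $U_\infty$. Again $B$ is definable and lies in some $U_h[\sigma]$. Applying a loop at one position of the tuple is an update of the whole tuple. These updates commute, and the product of the locations in $\sigma$ is monotone for them. The set $U_\infty[\sigma]$ is the backward closure of $B$ within this product, and each member of $U_k[\sigma]$ reaches $B$ in at most $k$ inner steps. So $U_k[\sigma]$ stabilizes exactly when $B$ is bounded within the product.

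If all tests succeed, we have computed the limit and can test satisfiability. Lemma 1 gives the remaining claims. ∎

### 3.2 From Commuting Maps to Invertible Matrices

**Lemma 4.** *To prove Theorem 3, it suffices to decide forward boundedness of $B\subseteq\mathbb R^d$ under commuting invertible rational matrices $A_1,\dots,A_m$ in three cases:*

- **(R)** *$B$ is semialgebraic.*
- **(Zf)** *The $A_i$ are integer matrices, and $B\subseteq\mathbb Z^d$ is a Presburger set.*
- **(Zb)** *The $A_i^{-1}$ are integer matrices, and $B$ is the union of a Presburger set and $\mathbb R^d\setminus\mathbb Z^d$.*

*Proof.* We first make the updates linear. Over $\mathbb Z$, put $v(x)=(x,1)$. Over $\mathbb R$, the components of all $f^n$ have bounded degree. Together with $1$, they span a finite-dimensional space, which is computed by closing under composition with the $f_i$. Let $v$ list a basis of it that includes $x_1,\dots,x_d$.

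In both cases $v:\mathbb K^d\to\mathbb K^e$ is injective, and $v\circ f_i=M_iv$ for commuting matrices $M_i$. In the forward direction, replace $B$ by $v(B)$. In the backward direction, replace it by $v(B)\cup(\mathbb K^e\setminus v(\mathbb K^d))$. This preserves boundedness, since the $M_i$ map $v(\mathbb K^d)$ into itself.

Next we remove singular matrices, by induction on the dimension. Let $e_i$ be the $i$-th unit vector, and suppose that $M_i$ is singular. In the forward direction, $B_{e_i}$ lies in the image of $M_i$. In the backward direction, it is a union of cosets of the kernel. All $M_j$ preserve this image and this kernel. So boundedness of $B_{e_i}$ is a problem on a subspace, sublattice or quotient of smaller dimension.

If $B$ is bounded, so is $B_{e_i}$. We may thus assume that all these sets $B_{e_i}$ are bounded. Let $B'$ be the union of $B$ and their closures. It is a finite union of sets $B_n$, and it contains every $B_n$ that involves a singular matrix. Hence $B$ is bounded exactly when $B'$ is bounded under the non-singular matrices alone.

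Finally, take $A_i=M_i$ in the forward direction and $A_i=M_i^{-1}$ in the backward direction. In the backward integer case, adding $\mathbb R^d\setminus\mathbb Z^d$ to $B$ absorbs the non-integer preimages and creates no new integer ones. ∎

## 4 Witnesses for Divergence

In this section, $A_1,\dots,A_m$ are commuting invertible matrices and $B\subseteq\mathbb R^d$ is arbitrary.

### 4.1 Traces and Density

The *trace* of a point $x$ is
$$\mathrm{tr}(x)=\{n\in\mathbb Z^m\mid A^nx\in B\}.$$
Subsets of $\mathbb Z^m$ form a compact metrizable space under pointwise convergence. Let $\Omega$ be the topological closure of $\{\mathrm{tr}(y)\mid y\in B\}$. Since $\mathrm{tr}(x)-p=\mathrm{tr}(A^px)$, every $\tau$ that is a trace or belongs to $\Omega$ satisfies
$$p\in\tau\ \Longrightarrow\ \tau-p\in\Omega. \tag{1}$$

For $I\subseteq\{1,\dots,m\}$, let $\mathbb N^I$ and $\mathbb Z^I$ denote the vectors that are zero outside $I$.

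**Definition 2.** A set $\tau\subseteq\mathbb Z^m$ is *$\emptyset$-dense* if $0\in\tau$. For $I\ne\emptyset$ and $i=\max I$, it is *$I$-dense* if
$$\{t\in\mathbb N\mid \tau-te_i\text{ is }(I\setminus\{i\})\text{-dense}\}$$
has positive upper density in $\mathbb N$.

The following properties are immediate by induction on $I$.

- **(D1)** A finite union is $I$-dense if and only if one of its members is.
- **(D2)** $\mathbb N^I$ is $I$-dense, and $\tau$ is $I$-dense if and only if $\tau\cap\mathbb N^I$ is.
- **(D3)** Translation by a vector in $\mathbb Z^I$ preserves $I$-density.

In particular, an $I$-dense set contains vectors of $\mathbb N^I$ whose coordinates in $I$ are all arbitrarily large.

### 4.2 Certificates

**Definition 3.** Let $l\notin I$. An *$(I,l)$-shortcut* is a vector $n\in\mathbb Z^m$ with
$$n_j\le0\ \text{ for all } j\notin I\cup\{l\},\qquad\text{and}\qquad\sum_{j\notin I}n_j>0 .$$
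An *$I$-certificate* is a finite set $F\subseteq\mathbb Z^m$ such that $F\cap\mathrm{tr}(y)$ contains an $(I,l)$-shortcut for every $y\in B$ and every $l\notin I$. We write $\|F\|$ for the largest absolute value of an entry in $F$, with $\|\emptyset\|=0$.

Since $F$ is finite, the defining condition also holds for every member of $\Omega$.

**Lemma 5.** *Let $F$ be an $I$-certificate, let $\tau$ satisfy (1), and let $p\in\tau$ have $p_j\le0$ for all $j\notin I$. Then there is $p'\in\tau$ with*
$$-\|F\|\le p'_j\le0\quad(j\notin I),\qquad\quad |p'_i-p_i|\le\|F\|\sum_{j\notin I}|p_j|\quad(i\in I).$$

*Proof.* Suppose that $p_l<-\|F\|$ for some $l\notin I$. By (1), the set $\tau-p$ contains an $(I,l)$-shortcut $n\in F$. Replace $p$ by $p+n\in\tau$. The coordinates outside $I$ remain non-positive, and the sum of their absolute values decreases. Each coordinate in $I$ changes by at most $\|F\|$. Repeat this as long as possible. ∎

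A sequence $(y_s)$ in $B$ is *sparse for $I$ and $C\subseteq\mathbb R^d$* if the sets
$$\{n\in\mathbb N^I\mid A^ny_s\in C\} \tag{2}$$
converge pointwise to a set that is not $I$-dense.

**Theorem 6.** *The set $B$ is bounded if and only if it has an $\emptyset$-certificate. It is unbounded if and only if there are a non-empty $I$, an $I$-certificate $F$, and a sequence in $B$ that is sparse for $I$ and*
$$C=\bigcup_{q\in[0,\|F\|]^m}A^qB. \tag{3}$$

*Proof.* Let $T(I)$ be the statement that for every $\tau\in\Omega$ there is $q\in\mathbb N^m$ such that $\tau+q$ is $I$-dense. We prove four claims.

*(i) An $\emptyset$-certificate $F$ implies boundedness.* We have $x\in A^nB$ exactly when $-n\in\mathrm{tr}(x)$. So Lemma 5 gives the bound $k=\|F\|$.

*(ii) Boundedness implies $T(I)$ for every $I$.* Let $k$ be a bound. For $y\in B$ and $p\in\mathbb N^m$, the point $A^py$ lies in $A^qB$ for some $q\in[0,k]^m$. Thus
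$$\mathbb N^m\subseteq\bigcup_{q\in[0,k]^m}(\tau+q)$$
holds for $\tau=\mathrm{tr}(y)$, and hence for all $\tau\in\Omega$. Now apply (D1) and (D2).

*(iii) If $T(I\cup\{l\})$ holds for every $l\notin I$, then an $I$-certificate exists.* Fix $l$ and $\tau\in\Omega$, and choose $q$ such that $\tau+q$ is $(I\cup\{l\})$-dense. This set contains some $u\in\mathbb N^{I\cup\{l\}}$ with $u_l>\sum_jq_j$. Then $u-q\in\tau$ is an $(I,l)$-shortcut. So the open sets $\{\tau\mid n\in\tau\}$, with $n$ ranging over the $(I,l)$-shortcuts, cover $\Omega$. By compactness finitely many suffice. Collect their vectors $n$ for all $l$.

*(iv) If $F$ is an $I$-certificate, then $q$ in $T(I)$ may be restricted to $[0,\|F\|]^m$.* Let $\tau+q$ be $I$-dense. For $u\in(\tau+q)\cap\mathbb N^I$, apply Lemma 5 to $p=u-q$. It gives $u\in\tau+w$ for $w=u-p'$. Here $0\le w_j\le\|F\|$ for $j\notin I$, and the other coordinates of $w$ are bounded independently of $u$. By (D1) and (D2), one of these finitely many sets $\tau+w$ is $I$-dense. By (D3), we may set the coordinates of $w$ in $I$ to zero.

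Claims (i)–(iii) give the first equivalence.

For the second, note that (2) equals $\mathbb N^I\cap\bigcup_q(\mathrm{tr}(y_s)+q)$ when $C$ is given by (3). By compactness and (iv), if $F$ is an $I$-certificate, then a sparse sequence exists exactly when $T(I)$ fails. In that case $B$ is unbounded by (ii).

Conversely, let $B$ be unbounded. By (i) and (iii), some $T(\{l\})$ fails. Choose an inclusion-maximal $I$ containing $l$ for which $T(I)$ fails. Claim (iii) provides an $I$-certificate, and so a sparse sequence exists. ∎

In the cases of Lemma 4, it is decidable whether a given $F$ is an $I$-certificate. The condition is a sentence of real arithmetic, or of the decidable theory of $(\mathbb R,+,<,\mathbb Z)$ [6]. We can search for both outcomes of Theorem 6 in parallel. **Theorem 3 therefore follows once the existence of a sparse sequence is semi-decidable**, for given $I$ and for $C$ of the form (3). We prove this in the next two sections.

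## 5 Real Arithmetic

### 5.1 Positive Frequency Is Definable

The next lemma is a version, uniform in the starting point, of the density analysis of Bell and Gerhold [7] and Kelmendi [8]. It uses the decomposition into a rotation and a scaling described in [9, 10].

We need two facts. Let $\Theta$ be a real algebraic matrix that is diagonalizable over $\mathbb C$ and whose eigenvalues have modulus one. First, the closure $\mathbb T$ of its powers is a compact abelian Lie group with a computable semialgebraic description [9, Section 3]. Second, $(\Theta^t)_{t\in\mathbb N}$ is equidistributed in $\mathbb T$ [11, Chapter 4]. In particular, its visits to an open set have lower density at least the Haar measure of that set.

**Lemma 7.** *For an invertible rational matrix $A$ and a semialgebraic set $Y$, the set*
$$D_A(Y)=\big\{z\ \big|\ \{t\in\mathbb N\mid A^tz\in Y\}\text{ has positive upper density}\big\}$$
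*is semialgebraic and computable.*

*Proof.* Let $\Theta$ act as $\lambda/|\lambda|$ on the generalized $\lambda$-eigenspace of $A$, and put $S=\Theta^{-1}A$. These real algebraic matrices commute, and the eigenvalues of $S$ are positive. For each polynomial $p$ in a quantifier-free description of $Y$, compute the finite expansion
$$p(gS^tz)=\sum_a c_a(g,z)\,t^{j_a}\rho_a^{\,t}\qquad(g\in\mathbb T).$$
Here the $c_a$ are polynomials, the $\rho_a$ are positive, and the terms are listed by strictly decreasing growth. For large $t$, the sign is that of the first non-zero coefficient, or zero if there is none. Hence
$$E_z=\{g\in\mathbb T\mid gS^tz\in Y\text{ for all large }t\}$$
has a computable semialgebraic description, uniformly in $z$. We claim that $z\in D_A(Y)$ exactly when $E_z$ has non-empty interior in $\mathbb T$. This is a first-order condition.

Fix $z$. On each connected component of $\mathbb T$, the analytic function $c_a(\cdot,z)$ vanishes either identically or on a closed null set. Remove these null sets, leaving an open set $\mathbb T'$ of full measure. Near a point of $\mathbb T'$, the first coefficient that does not vanish identically is bounded away from zero. So each point of $\mathbb T'$ has an open neighbourhood $V$ and a threshold $t_0$ such that all signs of the $p(gS^tz)$ are constant for $g\in V$ and $t\ge t_0$.

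If $E_z$ has non-empty interior, it meets $\mathbb T'$ and so contains such a $V$. Then $A^tz\in Y$ whenever $t\ge t_0$ and $\Theta^t\in V$. This happens with positive lower density.

Otherwise $E_z$ is disjoint from $\mathbb T'$. For any $\varepsilon>0$, finitely many of the neighbourhoods $V$ cover measure more than $1-\varepsilon$. For large $t$ with $\Theta^t$ in their union, $A^tz\notin Y$. So the upper density of visits to $Y$ is at most $\varepsilon$. ∎

### 5.2 Representing Limits

We use the classical description of limiting signs by lexicographic orders. A *germ* in $\mathbb R^e$ is a matrix $Z=(z_1,\dots,z_e)$ with columns in $\mathbb R^e$. The *sign at $Z$* of a linear form $c$ is the sign of the first non-zero $c(z_j)$, or zero if there is none. A sequence $(w_s)$ *tends to* $Z$ if
$$w_s=\sum_j\lambda_{s,j}z_j,\qquad\lambda_{s,j}>0,\qquad\lambda_{s,j+1}/\lambda_{s,j}\to0\ \ (s\to\infty).$$
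In that case, for every $c$, the sign of $c(w_s)$ is eventually the sign of $c$ at $Z$.

**Lemma 8.** *Every sequence in $\mathbb R^e$ has a subsequence that tends to a germ. For a semialgebraic set $W$, the set $\Gamma(W)$ of germs to which some sequence in $W$ tends is semialgebraic and computable.*

*Proof.* If $w_s=0$ infinitely often, take $Z=0$. Otherwise pass to a subsequence with $w_s/|w_s|\to z_1$, and write $w_s=\lambda_{s,1}z_1+w'_s$ with $w'_s\perp z_1$. Eventually $\lambda_{s,1}>0$, and $|w_s'|/\lambda_{s,1}\to0$. Continue with $(w'_s)$ in $z_1^\perp$. This produces orthonormal columns, followed by zero columns whose coefficients can be chosen freely.

Membership of $Z$ in $\Gamma(W)$ says that for every $\varepsilon>0$ there are positive $\lambda_j$ with $\lambda_{j+1}\le\varepsilon\lambda_j$ and $\sum_j\lambda_jz_j\in W$. This is a first-order formula. ∎

**Proposition 9.** *In case (R), the existence of a sparse sequence is decidable.*

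*Proof.* Fix a quantifier-free description of $C$. Let $v(y)$ list all monomials up to the largest degree in it, so that the description consists of sign conditions on linear forms in $v(y)$. There are commuting invertible rational matrices $\hat A_i$ with $v(A_iy)=\hat A_iv(y)$. They act on germs column by column. Let $\hat C$ be the semialgebraic set of germs whose signs satisfy the description of $C$.

If $v(y_s)$ tends to $Z$, then the sets (2) converge to $\{n\in\mathbb N^I\mid\hat A^nZ\in\hat C\}$. For $I=\{i_1<\dots<i_r\}$, this limit is $I$-dense exactly when $Z$ lies in
$$D=D_{\hat A_{i_r}}(\cdots D_{\hat A_{i_1}}(\hat C)\cdots).$$
By Lemma 8, a sparse sequence exists exactly when $\Gamma(v(B))\not\subseteq D$. This is decidable by Lemmas 7 and 8. ∎

## 6 Integer Arithmetic

In cases (Zf) and (Zb), the sets $B\cap\mathbb Z^d$ and $C\cap\mathbb Z^d$ are Presburger sets. Describe them by Boolean combinations of affine inequalities and congruences modulo a common $N$. We put $v(y)=(y,1)$ and use germs in $\mathbb R^{d+1}$, with $\hat A_i$ as before.

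### 6.1 Residues

In case (Zf), let $M$ be the identity matrix, let $G=(\mathbb Z/N)^d$, and let $\alpha_i$ be the action of $A_i$ on $G$.

In case (Zb), let $M=\prod_{i\in I}A_i^{-1}$ and $G=\bigcap_tM^t(\mathbb Z/N)^d$. The matrix $M$ permutes $G$, and so does each $A_i^{-1}$ with $i\in I$. Let $\alpha_i$ be the inverse permutation.

In case (Zb), the set $C$ contains all non-integer points, and the $A_i$ map such points to non-integer points. Suppose that, for some $n\in\mathbb N^I$, we have $A^ny_s\notin\mathbb Z^d$ for infinitely many $s$. Then the limit of (2) contains $n+\mathbb N^I$ and is $I$-dense. Thus, in both cases, every sparse sequence has a subsequence with
$$y_s\in\Lambda_s:=(r+N\mathbb Z^d)\cap M^s\mathbb Z^d \tag{4}$$
for some fixed $r\in G$.

Given (4) and $n\in\mathbb N^I$, for large $s$ the point $A^ny_s$ is integral and has residue $\alpha^n(r)$. In case (Zb), this holds because its residue lies in $G$ and is mapped to $r$ by $A^{-n}$.

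Let $\hat B$ and $\hat C$ be the sets of pairs $(Z,r)$ that satisfy the two Presburger descriptions, with inequalities evaluated at $Z$ and congruences at $r$. Define
$$\Sigma_r=\big\{Z\ \big|\ (Z,r)\in\hat B\text{ and }\{n\in\mathbb N^I\mid(\hat A^nZ,\alpha^nr)\in\hat C\}\text{ is not $I$-dense}\big\}.$$

Each $\Sigma_r$ is semialgebraic and computable. To see this, choose $h\ge1$ with $\alpha_i^{2h}=\alpha_i^h$, and let $Y$ be a set of pairs with semialgebraic fibres $Y_r$. The orbit of $(Z,r)$ under $(\hat A_i,\alpha_i)$ visits $Y$ with positive upper density exactly when
$$\hat A_i^{\,b}Z\in D_{\hat A_i^h}\big(Y_{\alpha_i^b(r)}\big)\quad\text{for some }b\text{ with }h\le b<2h .$$
So Lemma 7 can be iterated as in Proposition 9.

### 6.2 Germs of Integer Sequences

Suppose that $v(x_s)$ tends to $Z$, and let $z_{j_0}$ be the first column with a non-zero last entry. The last entry of $v(x_s)$ is $1$, so $\lambda_{s,j_0}$ has a positive finite limit. The earlier coefficients tend to infinity, and the later ones tend to zero.

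Let $L(Z)\subseteq\mathbb R^d$ be the span of the columns before $z_{j_0}$, with their last entries omitted. For a linear form $\ell$, the values $\ell(x_s)$ stay bounded if $\ell$ vanishes on $L(Z)$. Otherwise $|\ell(x_s)|\to\infty$.

Let $H\subseteq\mathbb R^d$ be a non-empty affine subspace defined over $\mathbb Q$, possibly a point. We call $Z\in\Gamma(v(H))$ *generic on $H$* if every rational linear form that vanishes on $L(Z)$ is constant on $H$.

**Lemma 10.** *A sparse sequence exists if and only if there are $r\in G$ and such a subspace $H$ for which*

*(a) $\Sigma_r$ contains a germ that is generic on $H$, and*

*(b) $H\cap\Lambda_s\neq\emptyset$ for every $s$.*

*Proof.* Take a sparse sequence that satisfies (4), and pass to a subsequence for which $v(y_s)$ tends to a germ $Z$. Then $Z\in\Sigma_r$. Choose a basis with integer coefficients for the rational forms that vanish on $L(Z)$. These forms take bounded integer values on $(y_s)$, so they are constant on a further subsequence. Let $H$ be their common level set. Then $Z$ is generic on $H$. Condition (b) holds because the sets $\Lambda_s$ decrease.

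Conversely, let $Z\in\Sigma_r$ be generic on $H$, and choose $x_t\in H$ such that $v(x_t)$ tends to $Z$. The non-empty set $H\cap\Lambda_s$ is invariant under translation by $N(\det M)^su$, for every integer vector $u$ parallel to $H$. Since $H$ is rational, every point of $H$ is therefore within some distance $\delta_s$ of this set.

Enumerate the rational affine forms as $c_1,c_2,\dots$. Each is either constant on $H$ or tends to infinity in absolute value along $(x_t)$. For each $s$, take $t$ large and choose $y_s\in H\cap\Lambda_s$ within distance $\delta_s$ of $x_t$. If $t$ is large enough, then $c_1,\dots,c_s$ have the same signs at $y_s$ as at $Z$.

Hence $y_s\in B$ for large $s$. As the $A_i$ are rational, the sets (2) converge to $\{n\in\mathbb N^I\mid(\hat A^nZ,\alpha^nr)\in\hat C\}$, which is not $I$-dense. ∎

**Proposition 11.** *In cases (Zf) and (Zb), the existence of a sparse sequence is semi-decidable.*

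*Proof.* We enumerate the pairs $(r,H)$ and decide the two conditions of Lemma 10.

For (a), split $\Sigma_r\cap\Gamma(v(H))$ according to $j_0$. Decompose each part effectively into finitely many connected semialgebraic analytic manifolds $\Delta$ [12]. The span $L(\Delta)$ of all $L(Z)$ with $Z\in\Delta$ is definable, so it has a computable basis of algebraic vectors. Linear algebra over a number field then yields the rational forms that vanish on it.

Any other rational form vanishes on $L(Z)$ only for $Z$ in a closed, nowhere dense subset of $\Delta$, by analyticity. By Baire's theorem, some $Z\in\Delta$ avoids these countably many subsets. So (a) holds exactly when, for some $\Delta$, all rational forms that vanish on $L(\Delta)$ are constant on $H$.

For (b), suppose that $H\cap(r+N\mathbb Z^d)$ is non-empty, and write it as $a+K\mathbb Z^e$ for an integer matrix $K$. We must decide whether $a\in K\mathbb Z^e+M^s\mathbb Z^d$ for all $s$. The group $\mathbb Z^d/M^s\mathbb Z^d$ has order $|\det M|^s$. So this can be tested over the $p$-adic integers $\mathbb Z_p$, separately for each prime $p$ dividing $\det M$. By compactness of $\mathbb Z_p$, the test becomes
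$$a\in K\mathbb Z_p^e+W_p,\qquad W_p=\bigcap_sM^s\mathbb Z_p^d. \tag{5}$$

A vector $u\in\mathbb Z_p^d$ lies in $W_p$ exactly when it is a $\mathbb Z_p$-linear combination of $Mu,\dots,M^du$. Indeed, $u=Mg(M)u$ implies $u=M^sg(M)^su$ for all $s$. Conversely, $M$ is injective and so restricts to an automorphism of the free module $W_p$. The characteristic polynomial of this restriction has a unit as its constant term, and the Cayley–Hamilton theorem gives the combination.

Thus (5) is a first-order sentence about the ring $\mathbb Z_p$, whose theory is decidable [13]. ∎

Lemma 4, Theorem 6 and Propositions 9 and 11 prove Theorem 3, and hence Theorem 2.

## 7 Consequences for $k$-Induction

For a loop with update $f$ and a property $S$, the step of $k$-induction is
$$\forall x.\quad x\in S\wedge\dots\wedge f^{k-1}(x)\in S\ \rightarrow\ f^k(x)\in S .$$
It holds for some $k$ exactly when the complement of $S$ is bounded in the backward direction.

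**Corollary 12.** *For a single unguarded update and a definable property, over real arithmetic or LIA, it is decidable whether the step of $k$-induction holds for some $k$. If it does, the least such $k$ is computable.*

The base case is then a single query. So it is also decidable whether $k$-induction proves such a loop safe from a definable initial set.

With several loops, the step of $k$-induction still implies saturation, but the converse fails. For example, take the updates $x\mapsto x$ and $x\mapsto0$, and the property $x\ne0$. This is why the corollary is stated for one loop.

In control theory, $\bigcap_nf^{-n}(S)$ is the *maximal invariant set* within the constraint set $S$. It is *finitely determined* if finitely many terms of the intersection suffice [14].

**Corollary 13.** *Finite determination is decidable for rational affine systems with semialgebraic constraints, and for arbitrarily switched systems of this kind whose modes commute.*

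## 8 Subsumption and Other Limits

**Theorem 14.** *Over both LRA and LIA, it is undecidable whether fair runs of BE with disjunctive subsumption return SAT, in each of the following classes:*

*(a) flat commutative systems with linear rules, unguarded loops and non-linear goals;*

*(b) linear systems with one predicate and unguarded affine loops that need not commute;*

*(c) linear systems with one predicate whose loops are translations with individual linear guards.*

*Proof.* All systems below have no facts and are therefore satisfiable.

(a) By the unsolvability of Hilbert's tenth problem [15], it is undecidable whether a system $\varphi$ of linear equations has a solution with $x_i\in\mathbb N$ and $y_i=x_i^2$. Here products are expressed through $2uw=(u+w)^2-u^2-w^2$. Take a nullary predicate $S$, the rules
$$P(0,0)\leftarrow S,\qquad P(x+1,\,y+2x+1)\leftarrow P(x,y),\qquad Q(x+1)\leftarrow Q(x),$$
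and the goals
$$\bot\leftarrow S\wedge P(x_1,y_1)\wedge\dots\wedge P(x_r,y_r)\wedge\varphi,\qquad\quad\bot\leftarrow S\wedge Q(0).$$
Every derived goal contains $S$.

Suppose that $\varphi$ has such a solution. Then finitely many rounds of rule applications turn the interpretation $\{S\}$ into one that violates the first goal. An interpretation satisfies a set of goals and all their hyper-SLD resolvents exactly when it still satisfies those goals after one round. So a fair run eventually excludes $\{S\}$. Its goals then entail $\bot\leftarrow S$, every resolvent is subsumed, and BE returns SAT.

Suppose that there is no solution. In any state, let $k$ be largest such that $\bot\leftarrow S\wedge Q(-k)$ is present. The interpretation $\{S,Q(-k-1)\}$ satisfies all current goals but violates the resolvent of this one. So BE never returns SAT.

(b) It is undecidable whether some product of given integer $3\times3$ matrices $M_i$ is zero [16]. On pairs $x,y\in\mathbb K^3$, take the updates $(x,y)\mapsto(M_ix,M_iy)$ and $(x,y)\mapsto(x+y,y)$, and the error set $x=0$. The derived goals describe the sets $\{M_w(x+ny)=0\}$, where $M_w$ is a product and $n\in\mathbb N$.

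If some $M_w$ is zero, then BE saturates. Otherwise, given finitely many derived goals, choose $n'$ different from all their values of $n$. On the subspace $x=-n'y$, each of them becomes $M_wy=0$. Finitely many proper subspaces do not cover $\mathbb K^3$, so these goals do not subsume the derivable goal with constraint $x+n'y=0$. Hence BE does not saturate.

(c) Represent a configuration of a deterministic two-counter machine by its program counter, its two counters and a step count. Each branch of an instruction is a guarded translation, and so is its reversal. Use the reversals as loops and the initial configuration as the error set. BE then enumerates the run of the machine, and saturates exactly when the machine halts. ∎

Adding the fact $S$ to the system in (a) gives a flat commutative system that is satisfiable exactly when $\varphi$ has no solution of the required form. So satisfiability is undecidable for the class of Theorem 2.

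## 9 Related Work

### 9.1 Symbolic Execution and Boundedness

The procedures FE and BE, disjunctive subsumption, and the comparison with $k$-induction are taken from [1]. That paper proves refutational completeness and gives no test for saturation. Saturation is a constrained form of Datalog boundedness, which is undecidable in general [17].

Frohn, Giesl, Giesl and Lommen [18] decide whether an affine loop with a conjunctive linear guard has constant runtime. They assume real eigenvalues, and eigenvalues in $\{-1,0,1\}$ over the integers. In our terms, constant runtime means that the negated guard is bounded in the backward direction and that its closure is the whole space. Recent preprints decide the existence of multiphase ranking functions for affine loops [19] and termination of linear constraint loops over the reals [20]. These results concern one loop with a convex guard. Dong [21] decides a termination problem for commuting invertible matrices and a polyhedral cone.

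### 9.2 Linear Dynamical Systems

Gilbert and Tan [14] give sufficient conditions for finite determination, based on stability and on compact constraints with the origin in their interior. Raković and Villanueva [22] give sufficient conditions in a polynomial setting. We know of no earlier decision procedure for arbitrary matrices and semialgebraic constraints.

The asymptotic analysis behind Lemma 7 is due to earlier work. Bell and Gerhold [7] show that positivity sets of linear recurrences have densities, and Kelmendi [8] decides whether the visits of a given orbit have density zero. Almagor, Chistikov, Ouaknine and Worrell [10] use the same torus to find semialgebraic invariants for a single orbit. Karimov [9] develops the decomposition into a general method and decides robust safety for bounded initial sets. We add the criterion of Theorem 6 and its effective versions over the reals and the integers.

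## 10 Conclusion

For flat commutative systems, one can decide in advance whether symbolic execution will prove satisfiability, although satisfiability itself is undecidable. For backward execution of non-linear goals, this depends on the subsumption test: the question is decidable with injective subsumption and undecidable when atoms may be merged.

Our procedure runs two searches in parallel. We have not implemented it, and we give no bound on its complexity or on the depth at which saturation occurs. It also remains open whether commutativity can be weakened, for instance to updates that generate a nilpotent group.

## References

[1] J. Weiser, Z. Esen, P. Rümmer. Symbolic execution of constrained Horn clauses. arXiv:2610.03345, 2026.

[2] M. Sheeran, S. Singh, G. Stålmarck. Checking safety properties using induction and a SAT-solver. FMCAD, 2000.

[3] J. Ouaknine, J. Worrell. Positivity problems for low-order linear recurrence sequences. SODA, 2014.

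[4] P. Bell, V. Halava, T. Harju, J. Karhumäki, I. Potapov. Matrix equations and Hilbert's tenth problem. Int. J. Algebra Comput. 18, 2008.

[5] F. Frohn. A calculus for modular loop acceleration. TACAS, 2020.

[6] V. Weispfenning. Mixed real-integer linear quantifier elimination. ISSAC, 1999.

[7] J. P. Bell, S. Gerhold. On the positivity set of a linear recurrence sequence. Israel J. Math. 157, 2007.

[8] E. Kelmendi. Computing the density of the positivity set for linear recurrence sequences. LICS, 2022. Extended version: arXiv:2109.14432.

[9] T. Karimov. Verification of linear dynamical systems via o-minimality of the real numbers. arXiv:2410.13053.

[10] S. Almagor, D. Chistikov, J. Ouaknine, J. Worrell. O-minimal invariants for discrete-time dynamical systems. ACM Trans. Comput. Log. 23, 2022.

[11] L. Kuipers, H. Niederreiter. *Uniform Distribution of Sequences.* Wiley, 1974.

[12] S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry.* 2nd ed., Springer, 2006.

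[13] J. Ax, S. Kochen. Diophantine problems over local fields II. Amer. J. Math. 87, 1965.

[14] E. G. Gilbert, K. T. Tan. Linear systems with state and control constraints: the theory and application of maximal output admissible sets. IEEE Trans. Automat. Control 36, 1991.

[15] Y. Matiyasevich. *Hilbert's Tenth Problem.* MIT Press, 1993.

[16] M. S. Paterson. Unsolvability in 3×3 matrices. Stud. Appl. Math. 49, 1970.

[17] H. Gaifman, H. Mairson, Y. Sagiv, M. Y. Vardi. Undecidable optimization problems for database logic programs. J. ACM 40, 1993.

[18] F. Frohn, J. Giesl, P. Giesl, N. Lommen. On deciding constant runtime of linear loops. arXiv:2601.08492, 2026.

[19] Deciding the existence of multiphase-linear ranking functions for affine loops. arXiv:2612.22710, 2026.

[20] Termination is decidable for linear constraint loops over the reals. arXiv:2612.11770, 2026.

[21] R. Dong. Termination of linear loops under commutative updates. ISSAC, 2023. arXiv:2302.01003.

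[22] S. V. Raković, M. E. Villanueva. The maximal positively invariant set: polynomial setting. arXiv:1712.01150, 2017.
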